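# MOSCO CONVERGENCE AND OPTIMAL CONTROL OF BILATERAL OBSTACLES IN HIGHER ORDER SOBOLEV SPACES: THE SHARP ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbf R^N$ be a bounded Lipschitz domain, $m\ge1$ an integer and $1<p<\infty$. In this paper, it is proved that strong convergence of obstacles $\varphi_n\le\psi_n$ in $W_0^{m,p}(\Omega)$ always implies Mosco convergence of the sets $\{v:\varphi_n\le v\le\psi_n\}$ if and only if $N=1$ or $m\le 3+2/p$. The obstacles may touch. As an application, optimal obstacles exist in this range for coercive pseudo-monotone variational inequalities, when the control space is reflexive and compactly embedded and the cost is coercive and weakly lower semicontinuous. Outside this range they need not exist. In particular, for $(-\Delta)^m$ with $N\ge3$ and controls in $H_0^l$, $l>m$, the quadratic tracking problem with a reference control is solvable for all data exactly when $m\le4$.

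*2020 Mathematics Subject Classification:* 49J40, 49J45, 46E35, 47J20.

*Key words and phrases:* Optimal control, Bilateral obstacle problem, Mosco convergence, Polyharmonic operator, Spectral synthesis.

## 1. INTRODUCTION

Optimal control problems in which the obstacle is the control go back to Adams, Lenhart and Yong [1]. The bilateral problem of order $2m$ reads

$$\min J(w,u)\quad\text{subject to } w=(\varphi,\psi)\in U \text{ and } u\in S(w), \tag{1.1}$$

where $U$ consists of pairs $\varphi\le\psi$ in $X=W_0^{m,p}(\Omega)$, and $S(w)$ is the set of all $u\in K(w)=\{v\in X:\varphi\le v\le\psi \text{ a.e.}\}$ such that

$$\langle A(u)+B(w),v-u\rangle\ge0,\quad\forall\, v\in K(w). \tag{1.2}$$

For $m=1$, Bergounioux and Lenhart [2] studied this problem with $H^2$ obstacles, and Chen and Ye [3] treated quasilinear operators. Wang, Huang and Wen [4] gave an existence theory in reflexive Banach spaces, whose main hypothesis is that $K(w)$ depends continuously on $w$ in the sense of Mosco [5]. Kanzow and Steck [6] used the same kind of hypothesis for quasi-variational inequalities. For bilateral obstacles, one thus needs the following property of $X$:

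**(M)** *If $\varphi_n\le\psi_n$, $\varphi_n\to\varphi$ and $\psi_n\to\psi$ in $X$, then $K(\varphi_n,\psi_n)$ Mosco-converges to $K(\varphi,\psi)$.*

In Lemma 3.1 of [4], an element $v\in K(\varphi,\psi)$ is approximated by $v-\varphi+\varphi_n$. This device does not depend on $m$, but it respects only the lower obstacle. For $m=1$, truncation repairs it. For $m=2$, the smooth truncation technique of Maz'ya [7] is available. For $m\ge3$ and $mp<N$, however, Dahlberg [8] showed that no nonlinear smooth function acts on $W^{m,p}$ by superposition.

Higher order problems with two obstacles have been studied mainly for $m=2$. Caffarelli, Friedman and Torelli [9] and Novaga and Okabe [10] considered fixed obstacles, and Dal Maso and Paderni [11] described limits of biharmonic problems with varying obstacles. To our knowledge, (M) has not been decided for $m\ge3$ and $N\ge2$. The difficulty lies where the obstacles touch, which the control problem allows.

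Motivated by this question, we prove that, for a bounded Lipschitz domain and $1<p<\infty$, property (M) holds if and only if

$$N=1\qquad\text{or}\qquad m\le3+\frac2p. \tag{1.3}$$

For $N\ge2$ this means $m\le3$, or $m=4$ and $p\le2$. We then show that (1.3) is also the exact range of the general existence theorem for (1.1).

The proof uses the spectral synthesis theorem of Hedberg, Wolff and Netrusov [12]. It also borrows Glaeser's inequality [13], the idea of Fefferman and Phong [14] of localizing a nonnegative function at its own scale, Lusin type approximation as in Michael and Ziemer [15], and an induction on rank modelled on Whitney's theorem on closed ideals [16].

## 2. MOSCO CONVERGENCE RESULTS FOR BILATERAL CONSTRAINTS

In what follows, $\Omega\subset\mathbf R^N$ is a bounded Lipschitz domain, $m\ge1$ is an integer and $1<p<\infty$. We identify $X=W_0^{m,p}(\Omega)$ with the functions in $W^{m,p}(\mathbf R^N)$ that vanish a.e. outside $\Omega$, and put $\|u\|=\|D^mu\|_p$.

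We write $|u|_{x,t}$ for the mean of $|u|$ over the ball $B_t(x)$, and $Mu(x)=\sup_{t>0}|u|_{x,t}$. Point values of Sobolev functions are Lebesgue values. The Bessel kernel of order $l$ is $\mathcal B_l$, and "$(l,p)$-q.e." means outside a set of Bessel capacity $C_{l,p}$ zero. A *cutoff* in an open set $O$ is a function in $C_c^\infty(O)$ with values in $[0,1]$.

**Definition 2.1.** Sets $K_n\subset X$ Mosco-converge to $K$ if

(i) every weak cluster point of a sequence $v_n\in K_n$ lies in $K$;

(ii) every $v\in K$ is the strong limit of a sequence $v_n\in K_n$.

**Definition 2.2.** A polynomial $P$ of degree at most $j$ is the *expansion of order $j$* of $u$ at $x$ if $|u-P(\cdot-x)|_{x,t}=o(t^j)$ as $t\to0$. It is unique. A function $u\in W^{m,p}(\mathbf R^N)$ is *flat* on a set $F$ if, for $0\le j<m$, we have $|u|_{x,t}=o(t^j)$ at $(m-j,p)$-q.e. $x\in F$.

**Lemma 2.1** ([12], Theorems 1.2.3, 6.2.1, 5.1.9, 9.1.3 and Section 6.1).

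(i) *Let $l\ge1$. Then $\lambda\mapsto\mathcal B_l*\lambda$ is an isomorphism of $L^p$ onto $W^{l,p}(\mathbf R^N)$. Moreover, $(l,p)$-q.e. point is a Lebesgue point of $\mathcal B_l*\lambda$, with value given by the convolution.*

(ii) *If $p\le2\le N$, sets of $\sigma$-finite $\mathcal H^{N-2}$ measure have zero capacity $C_{1,p}$.*

(iii) *Let $F$ be closed and $u\in W^{m,p}(\mathbf R^N)$. Suppose that $D^ju=0$ holds $(m-j,p)$-q.e. on $F$ for $0\le j<m$. Then there are cutoffs $\eta_i$ in $\mathbf R^N\setminus F$ with $\eta_iu\to u$ in $W^{m,p}$.*

**Lemma 2.2.** (i) *Let $u\in W^{j,1}_{loc}$ and let $x$ be a Lebesgue point of $D^ju$. Then $x$ is a Lebesgue point of the lower derivatives. If $P$ is the resulting Taylor polynomial of degree $j$, then $D^\alpha u$ has the expansion $D^\alpha P$ of order $j-|\alpha|$ at $x$.*

(ii) *Let $u\in W^{2,1}_{loc}$ and $M(D^2u)(x)<\infty$. For a symmetric matrix $Q$, put $P(z)=u(x)+\nabla u(x)\cdot(z-x)+\frac12Q(z-x)\cdot(z-x)$. Then*

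$$|u-P|_{x,t}\le Ct^2\sup_{t'\le t}|D^2u-Q|_{x,t'}. \tag{2.1}$$

*If $u\ge0$, then*

$$|\nabla u(x)|^2\le Cu(x)\,M(D^2u)(x). \tag{2.2}$$

*Proof.* Summing Poincaré's inequality over the balls $B_{2^{-i}t}(x)$ gives
$$|v-v(x)|_{x,t}\le Ct\sup_{t'\le t}|\nabla v|_{x,t'}$$
whenever the right side is finite. Apply this successively to the derivatives of the Taylor remainder, starting from the top. This proves (i) and (2.1).

If $u\ge0$, take $Q=0$ and average over the half ball where $\nabla u(x)\cdot(z-x)\le0$. This gives $t|\nabla u(x)|\le Cu(x)+Ct^2M(D^2u)(x)$ for all $t>0$, and (2.2) follows. ■

By Lemmas 2.1(i) and 2.2(i), a function which is flat on $F$ satisfies the hypothesis of Lemma 2.1(iii).

**Lemma 2.3.** *Let $p\le2\le N$ and $h\in L^1_{loc}(\mathbf R^N;\mathbf R^2)$. The set of points at which $h$ has a linear map of rank two as its expansion of order one has zero capacity $C_{1,p}$.*

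*Proof.* Let $T$ be a rational $2\times N$ matrix with least singular value $\sigma>0$. Let $Z_{T,i}$ be the set of $x$ such that
$$|h-T(\cdot-x)|_{x,t}\le2^{-N-3}\sigma t\quad\text{for all } t\le1/i.$$
These countably many sets cover the set in question.

Let $x,y\in Z_{T,i}$ and $t=|x-y|\le1/(2i)$. Averaging over $B_t(x)\subset B_{2t}(y)$ gives $|T(x-y)|\le\sigma t/2$. Hence the orthogonal projection of $Z_{T,i}$ into $\ker T$ is locally bi-Lipschitz, and Lemma 2.1(ii) applies. ■

In Lemmas 2.4–2.7 we fix nonnegative $g,g_n\in X$, put $g_\infty=g$ and $K_n=K(-g_n,g_n)$, and assume that

$$\|g_n-g\|\le4^{-n},\qquad \lim_{n\to\infty}\operatorname{dist}(v,K_n)\ \text{ exists for every } v\in X. \tag{2.3}$$

Let $L$ be the set of $v$ for which this limit is zero. It is closed and convex, hence weakly closed, and $g\in L\subset K(-g,g)$. It contains every strong cluster point of a sequence $v_n\in K_n$. Moreover,

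$$\sum_{i=1}^l\chi_iq_i\in L\quad\text{whenever } q_i\in L,\ \chi_i\in C^\infty(\mathbf R^N),\ \sum_i|\chi_i|\le1. \tag{2.4}$$

We say that $u\in X$ *belongs to $L$ on* an open set $O$ if $\chi u\in L$ for every cutoff $\chi$ in $O$. By (2.4) and partitions of unity, this is a local property. For $O=\mathbf R^N$ it means that $u\in L$.

**Lemma 2.4.** *Let $O$ be open, $F$ closed and $q\in L$. If $u$ belongs to $L$ on $O\setminus F$ and $u-q$ is flat on $F\cap O$, then $u$ belongs to $L$ on $O$.*

*Proof.* Let $\chi$ be a cutoff in $O$, and take $\eta_i$ from Lemma 2.1(iii) for $\chi(u-q)$. Let $\tilde\chi_i$ be a cutoff in $O\setminus F$ equal to one on the support of $\eta_i\chi$. The functions $\eta_i\chi(\tilde\chi_iu)+(1-\eta_i)\chi q$ lie in $L$ by (2.4), and they converge to $\chi u$. ■

For the next three lemmas, let $m\in\{3,4\}$ and $s=m-2$. Fix $f\in X$ with $|f|\le(1-2\varepsilon)g$, where $0<\varepsilon<1/2$. We need three constructions.

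**(I) A closed set on which the data are twice differentiable.** Choose $h_n\in C_c^\infty(\Omega)$ with $\|h_n-g\|\le4^{-n}$. Put $\mathcal Du=|u|+|\nabla u|+|D^2u|$ and

$$\Xi=\mathcal Df+\mathcal Dg+\sum_n2^n\big(\mathcal D(g_n-g)+\mathcal D(h_n-g)\big).$$

By Lemma 2.1(i), $\Xi\le\mathcal B_s*\lambda$ a.e. for some $0\le\lambda\in L^p$. Define $V=\mathcal B_s*M\lambda$ pointwise by the convolution. Then $V\in W^{s,p}$ is lower semicontinuous, and $M\Xi\le V$ everywhere.

Let $\Gamma$ be so large that every unit ball meets the closed set $G=\{V\le\Gamma\}$. On $G$, the maximal functions of $\mathcal D(h_n-g)$ and $\mathcal D(g_n-g)$ are at most $2^{-n}\Gamma$. Hence $g$ and $Q:=D^2g$ are defined and continuous on $G$, and $g_n\to g$ uniformly on $G$. Also

$$\sup_{y\in G}|D^2g_n-Q(y)|_{y,t}\to0\quad\text{as } t\to0,\ n\to\infty, \tag{2.5}$$

where $n=\infty$ is allowed.

Let $E=\{y\in G:g(y)=0\}$, a closed set. By Lemma 2.2, at each $y\in E$ the function $g$ has the second order expansion $\frac12Q(y)z\cdot z$. Thus $Q(y)\ge0$.

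Fix a smooth $\phi:\mathbf R\to[0,1]$ with $\phi=1$ on $(-\infty,1/2]$ and $\phi=0$ on $[1,\infty)$. Put $\omega=\phi(V/\Gamma)$. Then $\omega=0$ outside $G$ and, using (2.2) when $s=2$,

$$0\le1-\omega\le2V/\Gamma,\qquad \Gamma|D^s\omega|\le CM(D^sV). \tag{2.6}$$

**(II) The scale of $g_n$.** For a small $\kappa>0$ and $n\le\infty$, put

$$r_n(x)=\inf_{y\in G}\Big(|x-y|^2+\frac{\kappa^2g_n(y)}\Gamma\Big)^{1/2},\qquad O_n=\{x:\operatorname{dist}(x,G)<r_n(x)/2\}.$$

Then $r_n\le2$, $r_n\to r_\infty$ uniformly, and $\{r_\infty=0\}=E$.

The number $r_n(x)$ is the distance from $(x,0)$ to a closed subset of $\mathbf R^{N+1}$. The regularized distance ([17], Chapter VI, Theorem 2) therefore gives $\varrho=\varrho_n$ with

$$cr_n\le\varrho\le r_n/4,\qquad \operatorname{Lip}\varrho\le1/2,\qquad |D^j\varrho|\le C_j\varrho^{1-j}\ \text{ on }\{\varrho>0\}. \tag{2.7}$$

The constants depend only on $N$ and $j$. Any function satisfying (2.7) will serve.

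If $t>r_n(x)$, there is $y\in G\cap B_t(x)$ with $g_n(y)\le\Gamma t^2/\kappa^2$. By (2.1), $|g_n|_{y,2t}\le g_n(y)+C\Gamma t^2$. Enlarging the ball if necessary, we obtain

$$|g_n|_{x,t}\le C_\kappa\Gamma t^2\quad\text{for all } t\ge\varrho(x),\ t>0. \tag{2.8}$$

**(III) Smoothing at this scale.** Let $\zeta\in C_c^\infty(B_1(0))$ have integral one and vanishing moments of orders $1,\dots,m$. Put

$$u^\sharp(x)=\int u(x+\varrho(x)z)\zeta(z)\,dz.$$

This operation depends on $n$, and it fixes polynomials of degree at most $m$. Differentiating the kernel, after subtracting a suitable polynomial from $u$, gives a.e. on $\{\varrho>0\}$

$$\begin{aligned}|D^ju^\sharp(x)|&\le C\varrho^{l-j}|D^lu|_{x,\varrho(x)}&&(0\le l\le\min\{j,m\}),\\ |D^j(u-u^\sharp)|&\le C\varrho^{m-j}M(D^mu)&&(0\le j\le m).\end{aligned} \tag{2.9}$$

The maps $x\mapsto x+\varrho(x)z$ are uniformly bi-Lipschitz. Hence

$$|D^ju^\sharp|_{x,t}\le C|D^ju|_{x,2t}\quad\text{if } \varrho(x)=0,\ j=0,1. \tag{2.10}$$

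In particular, smoothing preserves expansions at the zeros of $\varrho$.

Let $x\in O_n$ and let $y\in G$ be a nearest point to $x$. The definition of $r_n$ gives $\Gamma r_n(x)^2\le2\kappa^2g_n(y)$. Subtract the affine Taylor polynomial at $y$, and use (2.1), (2.2) and (2.9). This gives

$$|g_n^\sharp(x)-g_n(y)|\le C\kappa g_n(y),\qquad|\nabla g_n^\sharp(x)-\nabla g_n(y)|\le C\kappa\sqrt{\Gamma g_n(y)}, \tag{2.11}$$

with $C$ independent of $\kappa,\Gamma,n$. We always take $C\kappa\le1/2$, so that $g_n^\sharp\ge c\Gamma\varrho^2$ on $O_n$. For $n=\infty$, the same argument applied to $g\pm f\ge0$ gives

$$|f^\sharp(x)-f(y)|\le C\kappa g(y). \tag{2.12}$$

Finally, put $\hat\omega=1-\phi(\omega^\sharp)\in[0,1]$. This function vanishes where $\operatorname{dist}(\cdot,G)>r_n/4$.

**Lemma 2.5.** (i) *Let $b=\Gamma^{-1}\hat\omega\,\partial_ig_n^\sharp\,\partial_kg_n^\sharp$, or let $n=\infty$ and $b=\hat\omega f^\sharp$. Put $\theta=b/g_n^\sharp$ on $O_n$ and $\theta=0$ elsewhere. Then $\theta$ is smooth on $\{\varrho>0\}$, $\theta g_n\in X$, and*

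$$|D^j\theta|\le C_j\varrho^{-j},\qquad|D^m(\theta g_n)|\le C\Lambda_0.$$

*The function $\Lambda_0\in L^p$ and the constants do not depend on $\Gamma$ or $n$.*

(ii) *Let $n=\infty$, $u\in X$ and $|u|\le2g$. Then $u^\sharp\in W^{m,p}(\mathbf R^N)$. If $q_1,\dots,q_l\in L$ and $\Theta_i$ are smooth functions of two matrices with $\sum|\Theta_i|\le1$, then*

$$\sum_i\Theta_i(D^2g^\sharp,D^2u^\sharp)\,q_i\in L.$$

*Proof.* Let $\sigma$ be smooth and convex, with $\sigma=1$ on $[0,1/2]$ and $\sigma(t)=t$ for $t\ge2$. For $0<\delta\le1$, put $\varrho_\delta=\delta\sigma(\varrho/\delta)\ge\varrho$. This function is smooth and positive, and it satisfies the derivative bounds in (2.7).

Let $u^\delta$ denote smoothing at scale $\varrho_\delta$. Then (2.9) holds for it uniformly in $\delta$, and $u^\delta=u^\sharp$ where $\varrho>2\delta$. For $u\in X$, the functions $u^\delta$ are supported in a fixed ball, are bounded in $W^{m,p}$, and converge a.e. to $u^\sharp$. Thus $u^\sharp\in W^{m,p}$.

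Let $u_1,\dots,u_d\in X$ satisfy $|u_i|\le2g_n$. With $M^3$ the threefold iterate of $M$, put

$$\Lambda=M^3\Big(|D^sV|+\sup_{n'\le\infty}|D^mg_{n'}|+\sum_i|D^mu_i|\Big)\in L^p,\qquad \tau=\min\{1,\varrho_\delta(\Lambda/\Gamma)^{1/s}\}.$$

Say that a smooth function $a$ has *weight* $k\in\{0,1,2\}$ if

$$|D^ja|\le C_j\,\varrho_\delta^{\,k-j}\,\tau^{\min\{s,(j-k)^+\}}\quad\text{a.e., for all } j\ge0,$$

with constants independent of $\delta,\Gamma,n$. Differentiation lowers a positive weight by one. Weights add under multiplication, by Leibniz's rule. Smooth functions of quantities of weight zero have weight zero. If $a$ has weight two, then $\Gamma|D^ma|\le C\Lambda$.

We claim that $\Gamma^{-1}u^\delta$ has weight two for $u=u_i$ and for $u=g_n$. By (2.8) and (2.9),

$$|D^ju^\delta|\le C\Gamma\varrho_\delta^{2-j}\quad(j\ge0),\qquad|D^ju^\delta|\le C\varrho_\delta^{m-j}M(D^mu)\quad(j\ge m).$$

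Only the case $m=4$, $j=3$ remains. The entries of $D^2u^\delta$ are bounded by $C\Gamma$. Adding this constant and applying (2.2), we get
$$|D^3u^\delta|^2\le C\Gamma M(D^4u^\delta)\le C\Gamma\Lambda,$$
which proves the claim. The same argument, with (2.6), shows that $\omega^\delta$ has weight zero.

(i) Let $b^\delta$ be formed like $b$, with $\varrho_\delta$ in place of $\varrho$. Then $\Gamma^{-1}b^\delta$ has weight two. For $\Lambda$ we may use
$$\Lambda_0=M^3\big(|D^sV|+\sup_{n'\le\infty}|D^mg_{n'}|+|D^mf|\big).$$
Let $\delta\to0$. It follows that $b$, extended by zero on $\{\varrho=0\}$, lies in $W^{m,p}$ and satisfies $|D^mb|\le C\Lambda_0$.

The open sets $O_n$ and $\{\operatorname{dist}(\cdot,G)>r_n/4\}$ cover $\{\varrho>0\}$. On the first, $g_n^\sharp\ge c\Gamma\varrho^2$. On the second, $b=\theta=0$. This gives the smoothness of $\theta$, its bounds, and the identity

$$\theta g_n=b+\theta(g_n-g_n^\sharp). \tag{2.13}$$

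By (2.9), the derivatives of order $j\le m$ of the last term are bounded by $C\varrho^{m-j}\Lambda_0$ on $\{\varrho>0\}$. Its products with $\sigma'(\varrho/\delta)$ are therefore bounded in $W^{m,p}$, so this term lies in $W^{m,p}$. Since $\theta g_n$ vanishes outside $\Omega$ and on $\{\varrho=0\}$, (i) follows.

(ii) Include $u$ and the $q_i$ among the functions defining $\Lambda$. The smooth functions $\beta_i=\Theta_i(D^2g^\delta,D^2u^\delta)$ have weight zero, now with constants depending on the fixed $\Gamma$. Hence

$$\beta_iq_i=\beta_iq_i^\delta+\beta_i(q_i-q_i^\delta)$$

is bounded in $X$ as $\delta\to0$. By (2.4), $\sum\beta_iq_i\in L$. This sum converges a.e. to the stated function, because $q_i=0$ a.e. on $E$. The weak closedness of $L$ finishes the proof. ■

**Lemma 2.6.** *Fix $\kappa$ small enough, depending on $\varepsilon$. Let $f_\Gamma=\theta g$, where $\theta$ is formed from $b=\hat\omega f^\sharp$. Then $|f_\Gamma|\le(1-\varepsilon)g$, the function $f_\Gamma$ belongs to $L$ on $\mathbf R^N\setminus E$, and $f_\Gamma\rightharpoonup f$ in $X$ as $\Gamma\to\infty$.*

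*Proof.* By (2.11) and (2.12), $|\theta|\le1-\varepsilon$ for small $\kappa$. The second assertion follows from (2.4), since $\theta$ is smooth outside $E$.

By Lemma 2.5(i), the $f_\Gamma$ are bounded in $X$, so it suffices to prove convergence a.e. This is clear on $\{g=0\}$. For a.e. $x$ with $g(x)>0$ and all large $\Gamma$, we have $x\in G$ and
$$0<r_\infty(x)\le\kappa\sqrt{g(x)/\Gamma}.$$
Thus $x\in O_\infty$, $f^\sharp(x)\to f(x)$ and $g^\sharp(x)\to g(x)$. Finally, (2.6) gives $|1-\omega^\sharp(x)|\le CMV(x)/\Gamma\to0$. ■

Smooth multiples of $g$ have Hessians proportional to $Q$ on $E$. The next lemma supplies the other Hessians.

**Lemma 2.7.** *Fix $\Gamma$. Let $x_0\in E$, let $Q(x_0)$ have rank $k\ge1$, and let $\Pi$ be a $k\times N$ matrix with $\Pi Q(x_0)\Pi^\top=I$. Let $R$ be a symmetric $k\times k$ matrix with operator norm $\|R\|<1$. Then there is $q\in L$ whose second order expansion is*

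$$\tfrac12\,R\,\Pi Q(x)z\cdot\Pi Q(x)z$$

*at $(s,p)$-q.e. $x\in E$ near $x_0$.*

*Proof.* In this proof we use (I)–(III) at level $2\Gamma$, with a new $\kappa$ to be chosen. Denote the corresponding sets by $G'\supset G$ and $E'\supset E$.

*Step 1.* For every $\eta>0$, we claim that

$$\tfrac12|\Pi\nabla g_n(y)|^2\le(1+\eta)g_n(y) \tag{2.14}$$

for all $y\in G'$ near $x_0$ and all large $n$.

Otherwise (2.14) fails along sequences $y_i\to x_0$ and $n_i\to\infty$. Put $t_i=g_{n_i}(y_i)^{1/2}$, so that $t_i\to0$. By (2.2), $t_i>0$, and $\nabla g_{n_i}(y_i)/t_i$ converges to some $\xi$ along a subsequence. By (2.1) and (2.5),

$$t_i^{-2}g_{n_i}(y_i+t_iz)\to1+\xi\cdot z+\tfrac12Q(x_0)z\cdot z\quad\text{in } L^1_{loc}.$$

The limit is nonnegative. Taking $z=-\Pi^\top\Pi\xi$ gives $\frac12|\Pi\xi|^2\le1$, a contradiction.

*Step 2.* Put

$$b_n=\tfrac12\hat\omega\,R\,\Pi\nabla g_n^\sharp\cdot\Pi\nabla g_n^\sharp,$$

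and let $\theta_n=b_n/g_n^\sharp$ on $O_n$ and $\theta_n=0$ elsewhere. Lemma 2.5(i) applies by linearity. By (2.11) and (2.14), near $x_0$ and for large $n$,

$$|\theta_n|\le\|R\|\,\frac{\big(\sqrt{1+\eta}+C\kappa\|\Pi\|\sqrt\Gamma\big)^2}{1-C\kappa}.$$

Choose $\eta$ and $\kappa$ so that the right side is at most one. Take a ball $O$ about $x_0$ on which this bound holds and such that $Q\ne0$ on $G'\cap O$. Let $\chi$ be a cutoff in $O$ equal to one near $x_0$. Then $\chi\theta_ng_n\in K_n$ for large $n$.

*Step 3.* Along a subsequence, $\varrho_n$ converges locally uniformly, and smoothly outside $E'$. The limit satisfies (2.7) for $n=\infty$, and we take it as $\varrho_\infty$. Then $\theta_n\to\theta_\infty$ in $C^m_{loc}(\mathbf R^N\setminus E')$. Hence $\theta_ng_n\to\theta_\infty g$ in $W^{m,p}_{loc}(\mathbf R^N\setminus E')$.

The set $E'\cap O$ has measure zero, because $D^2g=0$ a.e. on $\{g=0\}$. The bound $|D^m(\theta_ng_n)|\le C\Lambda_0$, dominated convergence and Rellich's theorem now give
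$$\chi\theta_ng_n\to q:=\chi\theta_\infty g\quad\text{in } X.$$
Thus $q\in L$.

*Step 4.* At $(s,p)$-q.e. $x\in E$, the function $V$ has a Lebesgue value at most $\Gamma$. So $\omega=\phi(V/(2\Gamma))$ has Lebesgue value one at $x$, and so does $\hat\omega$, by (2.10).

By Lemma 2.2 and (2.10), $|g-g^\sharp|_{x,t}=o(t^2)$ and $\nabla g^\sharp$ has the first order expansion $Q(x)z$. Also $|\nabla g^\sharp|\le Ct$ on $B_t(x)$, by (2.8) and (2.9). The assertion follows from (2.13). ■

**Theorem 2.1.** *If $N=1$ or $m\le3+2/p$, then $X$ has property (M).*

*Proof.* Condition (i) of Definition 2.1 holds because the positive cone is weakly closed. For (ii), translate by $(\varphi_n+\psi_n)/2$. It remains to show that, if $0\le g_n\to g$ and $|f|\le g$, then $\operatorname{dist}(f,K_n)\to0$.

Since $X$ is separable and distance functions are 1-Lipschitz, every subsequence has a further subsequence satisfying (2.3). So we may assume (2.3) and must prove that $f\in L$. Since $L$ is closed, we may also assume $|f|\le(1-2\varepsilon)g$.

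*Case 1: $m=1$.* Take $f_n=\max\{-g_n,\min\{f,g_n\}\}$. The lattice operations are continuous in $W^{1,p}$.

*Case 2: $m=2$.* Write $g_n-g=\mathcal B_2*\lambda_n$, and put

$$d_n=g+\mathcal B_2*|\lambda_n|+1/n,\qquad f_n=fg_n/d_n.$$

Then $|f|\le d_n$, $g_n\le d_n$ and $|f_n|\le g_n$. Apply (2.2) to $g\pm f$, $g_n$ and $d_n$. By (2.3), there is $\Lambda\in L^p$ which dominates their second derivatives and satisfies
$$|\nabla f|^2+|\nabla g_n|^2+|\nabla d_n|^2\le d_n\Lambda\quad\text{for all } n.$$
The chain rule gives $f_n\in X$ and $|D^2f_n|\le C\Lambda$.

On $\{g>0\}$ we have $D^2f_n\to D^2f$ a.e. On $\{g=0\}$ both vanish a.e. Hence $f_n\to f$ in $X$.

*Case 3: $N=1$.* Here $X\subset C^{m-1}$ is an algebra. If $\chi$ is a cutoff in $\{g>0\}$, then $\chi fg_n/g\to\chi f$. So $f$ belongs to $L$ on $\{g>0\}$.

Let $F$ be the closed set where $g,g',\dots,g^{(m-1)}$ all vanish. A zero $x_0\notin F$ of $g$ is isolated, and $f$ vanishes there to at least the same order. Division of Taylor polynomials gives a polynomial $\theta$ with $|\theta(x_0)|<1$ such that $f-\theta g$ is flat at $x_0$. By (2.4) and Lemma 2.4, $f$ belongs to $L$ near $x_0$.

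Finally, $f$ is flat on $F$. Lemma 2.4 with $q=0$ gives $f\in L$.

*Case 4: $N\ge2$, and either $m=3$, or $m=4$ and $p\le2$.* By Lemma 2.6, it suffices to show that $u=f_\Gamma\in L$ for each fixed large $\Gamma$. The sets

$$E_k=\{x\in E:\operatorname{rank}Q(x)\le k\}$$

are closed, with $E_N=E$ and $E_{-1}=\emptyset$. We show by downward induction that $u$ belongs to $L$ on $\mathbf R^N\setminus E_k$. For $k=N$ this is part of Lemma 2.6. By Lemma 2.4, the induction step follows from this claim:

*Every $x_0\in E_k\setminus E_{k-1}$ has a neighborhood $O$ such that $u-q$ is flat on $E_k\cap O$ for some $q\in L$.*

The flatness conditions for $j=0,1$ are automatic, since $|u-q|\le2g$ and $|g|_{x,t}=O(t^2)$ on $E$.

(a) *Rank zero.* Take $q=0$. On $E_0$ we have $|g|_{x,t}=o(t^2)$. If $m=4$, then $g$ has a third order expansion at $(1,p)$-q.e. point of $E_0$. This expansion is a nonnegative homogeneous cubic, so it is zero. Since $|u|\le g$, the function $u$ is flat on $E_0$.

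(b) *Rank $k\ge1$: the condition for $j=2$.* Take $\Pi$ as in Lemma 2.7 and write $\bar Q=\Pi Q\Pi^\top$. Choose a ball $O$ about $x_0$ with $\|\bar Q-I\|<\varepsilon/2$ on $E\cap O$.

At $(s,p)$-q.e. $x\in E_k\cap O$, the function $u$ has a second order expansion $\frac12Yz\cdot z$, where

$$-(1-\varepsilon)Q\le Y\le(1-\varepsilon)Q.$$

By (2.10) and Lemmas 2.1(i) and 2.2(i), we may assume that $Q$ and $Y$ are the Lebesgue values of $D^2g^\sharp$ and $D^2u^\sharp$ at $x$.

Since $Q\pm Y\ge0$, we have $\ker Q\subset\ker Y$. Also $\mathbf R^N=\ker Q\oplus\operatorname{ran}\Pi^\top$. Therefore

$$Y=Q\Pi^\top R\,\Pi Q,\qquad\text{where } R=R(Q,Y):=\bar Q^{-1}\Pi Y\Pi^\top\bar Q^{-1}. \tag{2.15}$$

Here $\|R\|\le(1-\varepsilon)\|\bar Q^{-1}\|\le1-\varepsilon/2$.

There are finitely many symmetric matrices $R_i$ with $\|R_i\|<1$ and smooth functions $\beta_i\ge0$ such that

$$\sum_i\beta_i\le1-\varepsilon/4,\qquad \sum_i\beta_i(R)R_i=R\quad\text{for }\|R\|\le1-\varepsilon/2.$$

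Indeed, the matrices $R/(1-\varepsilon/4)$ form a compact subset of the open unit ball. Cover it by interiors of simplices lying in that ball, and patch their barycentric coordinates by a partition of unity.

Let $q_i\in L$ correspond to $R_i$ by Lemma 2.7, and shrink $O$ accordingly. Let $\Theta_i(Q,Y)$ be $\beta_i(R(Q,Y))$ times a cutoff in $\bar Q$ which equals one for $\|\bar Q-I\|\le1/4$ and zero for $\|\bar Q-I\|\ge1/2$. By Lemma 2.5(ii),

$$q=\sum_i\Theta_i(D^2g^\sharp,D^2u^\sharp)\,q_i\in(1-\varepsilon/4)L.$$

The coefficients are bounded and have Lebesgue values $\beta_i(R)$ at $x$. By (2.15), $q$ and $u$ have the same second order expansion $(s,p)$-q.e. on $E_k\cap O$. This proves the claim for $m=3$.

(c) *The case $m=4$, $k\ge2$.* At each $x\in E_k\cap O$, the first order expansion of $\Pi\nabla g$ is $\Pi Q(x)z$, which has rank $k$. Apply Lemma 2.3 to two of its components. It gives $C_{1,p}(E_k\cap O)=0$, so the condition for $j=3$ is empty.

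(d) *The case $m=4$, $k=1$.* Write $\Pi=e^\top$ and $v=u-q$. Sets of zero capacity $C_{2,p}$ have zero capacity $C_{1,p}$. Hence, at $(1,p)$-q.e. $x\in E_1\cap O$:

- $x$ is a Lebesgue point of the third derivatives of $g$, $g^\sharp$, $v$ and $v^\sharp$;
- $v$ and $v^\sharp$ have the same third order expansion, a homogeneous cubic $P$;
- $D^2v^\sharp$ has the first order expansion $D^2P$.

Put $\ell(z)=Q(x)e\cdot z$ and $a=\ell(e)\ge3/4$. Since $Q(x)$ has rank one, the second order expansion of $g$ is $\ell^2/(2a)$.

Apply Lemma 2.3 to each pair $(e\cdot\nabla g,\partial_i\partial_jv^\sharp)$. Outside a further set of zero capacity $C_{1,p}$, every linear form $\partial_i\partial_jP$ is a multiple of $\ell$. Thus $P=\gamma\ell^3$ for some $\gamma=\gamma(x)$.

Choose a smooth compactly supported $\Theta_0$ with $|\Theta_0|\le\varepsilon/4$ and

$$\Theta_0(Q,Y)=\frac{Ye\cdot e}{3\,Qe\cdot e}\quad\text{near }\{(Q(y),0):y\in E\cap O\}.$$

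The bounded function $\beta=\Theta_0(D^2g^\sharp,D^2v^\sharp)$ has at $x$ the first order expansion
$$\frac{6\gamma a^2\ell}{3a}=2\gamma a\ell.$$
Since $g$ has a third order expansion beginning with $\ell^2/(2a)$, the product $\beta g$ has the third order expansion $\gamma\ell^3=P$. Moreover, $\beta$ has Lebesgue value zero $(2,p)$-q.e. on $E_1\cap O$, so $|\beta g|_{x,t}=o(t^2)$ at those points.

Therefore $u-(q+\beta g)$ is flat on $E_1\cap O$. By Lemma 2.5(ii), $\beta g\in(\varepsilon/4)L$, and convexity gives $q+\beta g\in L$. This proves the claim and the theorem. ■

**Theorem 2.2.** *Let $N\ge2$ and $m>3+2/p$. Then there are $f,g,g_n\in C_c^\infty(\Omega)$ and $\mu,\mu_n\in X^*$ such that $|f|\le g$, $0\le g_n\to g$ in $X$, $\mu_n\to\mu$ in $X^*$, and*

$$\mu_n=0\ \text{ on } K(-g_n,g_n),\qquad\langle\mu,f\rangle>0.$$

*In particular, (M) fails. If, in addition,*

$$m>4+2/p,\qquad\text{or}\qquad N\ge3\ \text{ and }\ m>3+3/p, \tag{2.16}$$

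*then one can arrange that $g_n\to g$ in $C_c^\infty(\Omega)$.*

*Proof.* We first construct functions on $\mathbf R^d$, with $d=2$ or $3$, and functionals $\nu_n\to\nu$ on $W^{m,p}(\mathbf R^d)$. Let $t_n\downarrow0$ be small.

(a) Let $3+2/p<m\le4+2/p$ and $d=2$. Put

$$g=x_1^2+x_2^4,\qquad f=2x_1x_2^2,\qquad\nu_n(v)=\nu(v)=\partial_1\partial_2^2v(0).$$

The functional is continuous since $W^{m,p}(\mathbf R^2)\subset C^3$, and $\nu(f)=4$.

Let $\eta$ be a cutoff equal to one near $0$. As $t\to0$, the functions $x_2^4\eta(x/t)$ have $W^{m,p}$ norm $O(t^{4-m+2/p})=O(1)$, so they tend weakly to zero. By Mazur's lemma, there are cutoffs $\eta_n$, each equal to one near $0$, with $x_2^4\eta_n\to0$ strongly. Put $g_n=g-x_2^4\eta_n\ge0$.

If $|v|\le g_n$, then $|v|\le x_1^2$ near $0$. Hence $\partial_1v(0,x_2)=0$ for small $x_2$, and $\nu(v)=0$.

(b) Let $m>4+2/p$ and $d=2$. Put

$$g_n=(x_1^2+x_2^2-t_n^2)^2,\qquad g=(x_1^2+x_2^2)^2,\qquad f=\operatorname{Re}(x_1+ix_2)^4,$$

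$$\nu_n(v)=t_n^{-4}\int_0^{2\pi}v(t_n\cos\vartheta,t_n\sin\vartheta)\cos4\vartheta\,d\vartheta.$$

These functionals annihilate polynomials of degree at most three, and they do not depend on $n$ on homogeneous quartics. Since $W^{m,p}(\mathbf R^2)\subset C^{4,\alpha}$ for some $\alpha>0$, Taylor's formula shows that they converge in norm to some $\nu$. We have $\nu(f)=\pi$, and $|v|\le g_n$ implies $\nu_n(v)=0$.

(c) Let $m>3+3/p$ and $d=3\le N$. Put

$$g_n=x_3^2+(x_1^2+x_2^2-t_n^2)^2,\qquad g=x_3^2+(x_1^2+x_2^2)^2,\qquad f=2x_3(x_1^2-x_2^2),$$

$$\nu_n(v)=t_n^{-2}\int_0^{2\pi}\partial_3v(t_n\cos\vartheta,t_n\sin\vartheta,0)\cos2\vartheta\,d\vartheta.$$

Since $W^{m,p}(\mathbf R^3)\subset C^{3,\alpha}$, these functionals converge in norm as in (b), and $\nu(f)=2\pi$. If $|v|\le g_n$, then $\partial_3v=0$ on the circle of integration, so $\nu_n(v)=0$.

Now assume $0\in\Omega$ and write $x=(x',x'')\in\mathbf R^d\times\mathbf R^{N-d}$. Multiply $f,g,g_n$ by one cutoff in $\Omega$ which equals one on a product of balls $B'\times B''$ about $0$. Set

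$$\langle\mu_n,v\rangle=\int_{B''}\nu_n(v(\cdot,x''))\,dx'',$$

and define $\mu$ likewise, omitting the integral if $N=d$. Fubini's theorem gives the stated properties. They show that $f$ is not even a weak limit of elements of $K(-g_n,g_n)$. ■

**Corollary 2.1.** *The space $W_0^{m,p}(\Omega)$ has property (M) if and only if (1.3) holds. In particular, for $N\ge2$, the space $H_0^m(\Omega)$ has property (M) if and only if $m\le4$.*

## 3. THE EXISTENCE RESULTS FOR BILATERAL OBSTACLE OPTIMAL CONTROL PROBLEMS

We now apply Section 2 to problem (1.1), under the following assumptions.

$(H_1)$ $W$ is a reflexive Banach space compactly embedded in $X\times X$, and $U$ is a nonempty closed convex subset of $\{(\varphi,\psi)\in W:\varphi\le\psi\}$.

$(H_2)$ $A:X\to X^*$ is pseudo-monotone. That is, $u_n\rightharpoonup u$ and $\limsup\langle A(u_n),u_n-u\rangle\le0$ imply
$$\langle A(u),u-v\rangle\le\liminf\langle A(u_n),u_n-v\rangle\quad\text{for all } v\in X.$$
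Moreover, for some $c,C>0$,
$$\langle A(u),u\rangle\ge c\|u\|^p-C,\qquad\|A(u)\|_*\le C(1+\|u\|^{p-1}).$$

$(H_3)$ $B:U\to X^*$ maps weakly convergent sequences to strongly convergent ones, with the corresponding limit. The cost $J:U\times X\to\mathbf R$ is bounded below and weakly sequentially lower semicontinuous, and $J(w,u)\to\infty$ as $\|w\|_W\to\infty$, uniformly in $u$.

**Theorem 3.1.** *Let (1.3) and $(H_1)$–$(H_3)$ hold. Then problem (1.1) has an optimal control.*

*Proof.* Once Theorem 2.1 is available, we can follow the limiting argument of Theorem 2.2 in [4]. Each $S(w)$ is nonempty, by the existence theorem for bounded coercive pseudo-monotone operators ([18], Chapter 2, Theorem 8.2).

Let $(w_n,u_n)$ be a minimizing sequence, with $w_n=(\varphi_n,\psi_n)$. Along a subsequence, $w_n\rightharpoonup w\in U$ in $W$. Hence $w_n\to w$ in $X\times X$ and $B(w_n)\to B(w)$. Taking $v=\varphi_n$ in (1.2) shows that $u_n$ is bounded, so we may assume $u_n\rightharpoonup u$.

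By Theorem 2.1, $u\in K(w)$, and each $v\in K(w)$ is the strong limit of some $v_n\in K(w_n)$. Testing with $v_n$ and using the boundedness of $A(u_n)$ gives

$$\limsup_{n\to\infty}\langle A(u_n),u_n-v\rangle\le\langle B(w),v-u\rangle. \tag{3.1}$$

With $v=u$, this is the hypothesis of pseudo-monotonicity. Then (3.1) for general $v$ gives $u\in S(w)$. By lower semicontinuity of $J$, the pair $(w,u)$ is optimal. ■

For the converse we use the model problem

$$\begin{gathered}\langle A(u),v\rangle=\int_\Omega|D^mu|^{p-2}D^mu\cdot D^mv\,dx,\qquad B(w)=-h,\qquad U=\{(\varphi,\psi)\in W:\varphi\le\psi\},\\ J(w,u)=\frac1p\|u-z\|_{L^p}^p+\frac1p\|w-w_d\|_W^p.\end{gathered} \tag{3.2}$$

The data are a source $h\in X^*$, a target $z\in L^p(\Omega)$ and a reference control $w_d\in W$. Assumptions $(H_2)$ and $(H_3)$ hold, and the state is unique by strict monotonicity. For $p=2$ we have $A=(-\Delta)^m$.

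**Theorem 3.2.** *Suppose that (1.3) fails. Then there are a Hilbert space $W$ compactly embedded in $X\times X$ and data $h\in C_c^\infty(\Omega)$, $z\in X$, $w_d\in U$ for which problem (1.1), (3.2) has no optimal control. If (2.16) also holds, the same conclusion is true with $W=W_0^{l,p}(\Omega)\times W_0^{l,p}(\Omega)$, for every integer $l>m$.*

*Proof.* Take $f,g,g_n,\mu,\mu_n$ from Theorem 2.2, and put $w_n=(-g_n,g_n)$ and $w_d=(-g,g)$. Under (2.16), $w_n\to w_d$ in every $W_0^{l,p}\times W_0^{l,p}$.

In general, pass to a subsequence with $\|g_n-g\|\le4^{-n}$. Let $W_1$ be the range of the compact operator

$$\ell^2\ni(a_n)_{n\ge0}\mapsto a_0g+\sum_{n\ge1}a_n2^n(g_n-g)\in X,$$

with the quotient norm. Then $w_n\to w_d$ in the Hilbert space $W=W_1\times W_1$.

Let $u_n$ and $u$ be the states for $w_n$ and $w_d$, and put $\eta=\|h-\mu\|_*$. Testing with $0$ gives
$$\|u_n\|^p\le\langle h,u_n\rangle=\langle h-\mu_n,u_n\rangle.$$
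So a subsequence of $u_n$ converges weakly to some $z\in X$ with $\|z\|^{p-1}\le\eta$.

If $u=z$, testing the inequality for $u$ with $f$ gives

$$\langle h,f\rangle\le\eta\|f\|+\|h\|_*\,\eta^{1/(p-1)}.$$

This is impossible for small $\eta$, since $\langle\mu,f\rangle>0$. As $C_c^\infty(\Omega)$ is dense in $X^*$, we can therefore fix a smooth $h$ for which $u\ne z$.

With this target, $J(w_n,u_n)\to0$ along the subsequence. A pair of cost zero would have control $w_d$ and state $z$, contradicting $u\ne z$. ■

**Corollary 3.1.** *Let $p=2$, $N\ge3$, and $W=H_0^l(\Omega)\times H_0^l(\Omega)$ with an integer $l>m$. The polyharmonic problem (1.1), (3.2) has an optimal control for all $h$, $z$ and $w_d$ if and only if $m\le4$.*

*Proof.* For $m\le4$, apply Theorem 3.1. For $m\ge5$, condition (2.16) holds and Theorem 3.2 applies. ■

**Corollary 3.2.** *Let $A$ and $B$ be as in (3.2). The map from ordered pairs of obstacles in $X\times X$ to the solution of (1.2) in $X$ is continuous for every $h\in X^*$ if and only if (1.3) holds.*

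*Proof.* Assume (1.3), and let $w_n\to w$ in $X\times X$. The proof of Theorem 3.1 and uniqueness show that the states satisfy $u_n\rightharpoonup u$ and $\limsup\langle A(u_n),u_n-u\rangle\le0$. Hence $\limsup\|u_n\|\le\|u\|$, and uniform convexity gives $u_n\to u$. If (1.3) fails, the proof of Theorem 3.2 exhibits a discontinuity. ■

**Remark 3.1.** (i) Theorem 2.1 carries the conclusion of Lemma 3.1 in [4] to every order at which strong convergence of the obstacles suffices for it. No separation or continuity of the obstacles is assumed.

(ii) In [2, 3, 4], existence is obtained by placing one more derivative on the controls than on the state. By Corollary 3.1, for $N\ge3$ and $m\ge5$, no finite number of additional derivatives guarantees existence for all data in the polyharmonic problem.

(iii) The examples in Theorem 3.2 use a nonzero reference control, and we make no nonexistence claim for $w_d=0$. When both (1.3) and (2.16) fail, they also use a specially constructed control space. Existence for the particular spaces $W_0^{l,p}\times W_0^{l,p}$ is not decided here in that range. For $p=2$, the only such case is $N=2$, $m=5$.
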